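\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\ED}{\mathrm{ED}}

\title{Maximum overlap and the cost of hiding correlation\\ between unlabeled random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two unlabeled graphs are obtained by subsampling the edges of a parent graph $\cG(n,p)$ with probability $s$. To tell such a pair from an independent one, Wu, Xu and Yu used its maximum overlap, the largest number of common edges over all vertex correspondences. They suggested that sparse graphs may require a stronger statistic. We find the first-order value of the maximum overlap of a correlated pair whenever the average degree $nps$ diverges. For $p=n^{-\alpha+o(1)}$ with $\alpha\in(0,1]$ and $np\to\infty$, it follows that their test attains the sharp detection threshold of Ding and Du. For bounded degrees the test can fail where strong detection is possible.

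We then determine how many adversarial edge edits detection can withstand. The result covers all $nps=\Omega(1)$, with an additive error that is $o(n)$ in the sparse regime $p=n^{-\Omega(1)}$, $nps^2=O(1)$. The answer is the number of edges that must be deleted from the intersection graph to bring the density of all its subgraphs down to an explicit level. Up to the same error, twice that many edits turn the pair into an exactly independent one. For bounded degrees and $nps^2\le1-\Omega(1)$, already $n^{1-\Omega(1)}$ edits defeat every test, which answers a question of Feng. All results are information-theoretic.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that two networks are released without node labels, and we want to know whether they record the same relationships. A natural procedure is to lay one network over the other in the best possible way and count the edges that coincide. This raises two questions.
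\begin{itemize}
\item Does the count reveal the correlation whenever any statistic does?
\item How much tampering does the evidence survive? Equivalently, how many edges must a data owner change to make the two releases look unrelated?
\end{itemize}
We study both in the model of Wu, Xu and Yu \cite{WXY}.

\begin{problem}[Correlated Erd\H os--R\'enyi graphs]
Let $N=\binom n2$, $q=ps<1$ and $r=ps^2$. We observe two graphs $A,B$ on $[n]$. Under the null law $\cQ$ they are independent copies of $\cG(n,q)$. Under the planted law $\cP$ a uniform permutation $\pi$ is drawn, and the pairs $(A_e,B_{\pi(e)})$ are independent over $e\in\binom{[n]}2$. Each of the two entries equals one with probability $q$, and both do with probability $r$. The task is to distinguish $\cP$ from $\cQ$.
\end{problem}

For a permutation $\sigma$, let $A\wedge B^\sigma$ be the graph of pairs $e$ with $A_e=B_{\sigma(e)}=1$, and let $T_\sigma$ be its number of edges. Under $\cP$, the \emph{intersection graph} $H=A\wedge B^\pi$ has law $\cG(n,r)$. Writing $|G|$ for the number of edges of $G$, the \emph{maximum overlap} and the \emph{edit distance} are
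\[
T=\max_\sigma T_\sigma,\qquad \ED=|A|+|B|-2T .
\]
Computing $T$ is a quadratic assignment problem (QAP). Its maximizers are the maximum likelihood estimators of $\pi$.

\begin{definition}[Robust detection]
The \emph{distance} between two pairs of labeled graphs is the total number of edge insertions and deletions needed to turn one pair into the other. For an integer $k\ge0$, the \emph{$k$-robust risk} of a test $\psi$ is
\[
\cQ(\psi=1\text{ at some pair within distance }k)+\cP(\psi=0\text{ at some pair within distance }k).
\]
A test achieves \emph{strong detection} if its $0$-robust risk tends to zero.
\end{definition}

It is shown in \cite{WXY} that a threshold on $T$ achieves strong detection if
\begin{equation}\label{eq:wxy}
Nps^2\Big(\log\frac1p-1+p\Big)\ge n\log n ,
\end{equation}
and that this condition is sharp when $p=n^{-o(1)}$ is bounded away from one. For $p=n^{-\alpha+o(1)}$ with $\alpha\in(0,1]$, it reads $nps^2\ge 2/\alpha+o(1)$. The third open question of \cite{WXY} asks for the sharp threshold in this range, and suggests that a statistic other than $T$ may be needed.

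Ding and Du \cite{DDa} found the threshold, using a different statistic. The largest edge-to-vertex ratio of a subgraph of $\cG(n,\lambda/n)$ converges in probability to a constant $\varrho(\lambda)$, and $\varrho$ is an increasing bijection of $[1,\infty)$ \cite{AS,DDa}. Put $\lambda_*=\varrho^{-1}(1/\alpha)$. They proved that $\TV(\cP,\cQ)\to1$ if $nps^2\ge\lambda_*+\epsilon$, and that $\TV(\cP,\cQ)\to0$ if $nps^2\le\lambda_*-\epsilon$ and $np\to\infty$. For $\alpha=1$, the threshold is $1$, while \eqref{eq:wxy} requires $2$. To our knowledge, the power of $T$ between the two bounds was not known.

\subsection{Main results}

Let $\mu=Nq^2$ and $\phi(x)=x\log(x/\mu)-x+\mu$. Let $x_*>\mu$ solve $\phi(x_*)=n\log n$, and put
\[
\theta=\max\{1,x_*/n\},\qquad \kappa=n\theta+Nr .
\]
The number $\theta$ depends only on $n$ and $q$. It is the first moment bound on the overlap per vertex that arises by chance. The number $\kappa$ is the scale on which we measure errors. If $p=n^{-\alpha+o(1)}$ with $\alpha\in(0,1]$ and $nps^2=\Theta(1)$, then $\theta\to1/\alpha$ and $\kappa=\Theta(n)$.

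Let $e_G(U)$ be the number of edges of $G$ inside a vertex set $U$. Call $G$ \emph{$t$-sparse} if $e_G(U)\le t|U|$ for all $U$. We measure how far $G$ is from being $t$-sparse in two ways:
\[
f_t(G)=\max_{U}\big(e_G(U)-t|U|\big),\qquad
g_t(G)=\min\{|G|-|S|:\ S\subseteq G\text{ is $t$-sparse}\}.
\]
Our results are expressed through two parameters of the single random graph $H\sim\cG(n,r)$,
\[
\Delta=\E f_\theta(H),\qquad \Gamma=\E g_\theta(H).
\]

\begin{theorem}[Maximum overlap]\label{thm:value}
Assume $nps\to\infty$. Then $T/(n\theta)\to1$ in probability under $\cQ$, and $T/(n\theta+\Delta)\to1$ in probability under $\cP$.
\end{theorem}

For sparse graphs the formula can be read vertex by vertex. Let each edge of $H$ divide a unit of mass between its endpoints so as to minimize $\sum_v\ell(v)^2$, where the \emph{load} $\ell(v)$ is the total mass received by $v$ \cite{Hajek}. If $nr\to\lambda$, the empirical distribution of the loads converges in probability to a deterministic law $\cL_\lambda$ \cite{AS}.

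\begin{theorem}[The QAP is optimal for sparse graphs of diverging degree]\label{thm:qap}
Let $p=n^{-\alpha+o(1)}$ with $\alpha\in(0,1]$ and $np\to\infty$, and fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $nps^2\ge\lambda_*+\epsilon$, then for some constant $\delta>0$ the test $\mathbf 1\{T\ge(1+\delta)n\theta\}$ achieves strong detection.
\item[(b)] If $nps^2\to\lambda\in(0,\infty)$, then under $\cP$
\[
\frac Tn\to\int\max\{x,1/\alpha\}\,\cL_\lambda(dx)\quad\text{in probability}.
\]
With high probability, every maximizer of $T_\sigma$ agrees with $\pi$ on all but $o(n)$ of the vertices of load at least $1/\alpha+\epsilon$, and on only $o(n)$ of those of load at most $1/\alpha-\epsilon$.
\end{enumerate}
\end{theorem}

Du \cite{Du} proved that no estimator matches more than a fraction $\cL_\lambda([1/\alpha,\infty))+o(1)$ of the vertices. So in the setting of (b), maximum likelihood recovers the optimal fraction whenever $1/\alpha$ is not an atom of $\cL_\lambda$. The assumption $np\to\infty$ matters: Appendix~\ref{app} gives bounded-degree parameters for which strong detection is possible but no threshold on $T$ achieves it.

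\begin{theorem}[The threshold for robust detection]\label{thm:robust}
Assume $nps=\Omega(1)$ and fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $k\le\Gamma-\epsilon\kappa$, some test has $k$-robust risk $o(1)$.
\item[(b)] There is a coupling of $\cP$ and $\cQ$ under which the two pairs are within distance $2\Gamma+\epsilon\kappa$ with high probability. Hence, if $k\ge\Gamma+\epsilon\kappa$, every test has $k$-robust risk at least $1-o(1)$.
\item[(c)] Suppose that $\kappa/n\to\infty$ or that $\theta$ converges to an integer. Then $\Gamma=\Delta+o(\kappa)$. If also $nps\to\infty$, the test in (a) can be taken to be a threshold on $\ED$.
\item[(d)] If $ps=n^{-1+o(1)}$ and $nps^2\le1-\epsilon$, there is a coupling with distance at most $n^{1-c}$ with high probability, where $c=c(\epsilon)>0$.
\end{enumerate}
\end{theorem}

The error $\epsilon\kappa$ is small compared with $\Gamma$ as soon as $s$ is a constant factor above the threshold of \cite{WXY} or \cite{DDa} and $p$ is bounded away from one (Lemma~\ref{lem:super}). There the optimal risk jumps from zero to one at $k=(1+o(1))\Gamma$. Up to $o(\kappa)$, the critical budget is explicit in the following cases.
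\begin{itemize}
\item If $\kappa/n\to\infty$, then $\Gamma=(Nps^2-n\theta)_+$.
\item If $p=n^{-1/j+o(1)}$ for an integer $j\ge1$ and $nps^2\to\lambda\in(0,\infty)$, then $\Gamma=n\int(x-j)_+\,\cL_\lambda(dx)$.
\item For $j=1$ and $\lambda>1$, which includes bounded degrees, this is the number of edges minus the number of vertices of the giant component of $H$:
\[
\Gamma=n\big(\lambda\zeta(1-\zeta/2)-\zeta\big),\qquad \zeta=1-\ee^{-\lambda\zeta}>0 .
\]
As $\lambda\downarrow1$, hiding the correlation thus costs about $\frac43(\lambda-1)^3n$ edits. Rewiring random common edges until $H$ is critical would cost $(\lambda-1)n$.
\end{itemize}

For bounded degrees, counting trees achieves strong detection when $s^2$ exceeds Otter's constant $0.338\ldots$, even if $nps^2<1$ \cite{MWXY}. Feng \cite{Feng} asked whether detection in this phase can tolerate $o(n)$ corrupted edges. Part (d) shows that it cannot.

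\subsection{Test statistics and proof techniques}

When $\kappa/n\to\infty$, our theorems are short consequences of \cite{WXY}. The work lies in the case $\kappa=O(n)$.

The analysis in \cite{WXY} bounds $T$ from below by $T_\pi$. This is the step that loses a constant factor, because $\pi$ need not be close to a maximizer. A better permutation follows $\pi$ on a set $F$, where it collects $e_H(F)$ edges. It aligns the other vertices as if the graphs were independent, which yields $\theta$ edges per vertex. Optimizing over $F$ gives $n\theta+f_\theta(H)$. A first moment bound over edge orbits shows that no permutation does substantially better.

For robust detection we use the statistic
\begin{equation}\label{eq:R}
R_t=2\max_\sigma g_t(A\wedge B^\sigma)-|A|-|B|,
\end{equation}
with $t$ slightly above $\theta$. One edit changes it by at most one, and its typical values under the two hypotheses are about $2\Gamma$ apart.

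The main step is the matching coupling. We keep a nearly largest $t$-sparse subgraph of $H$, with $t$ slightly below $\theta$, and replace the other common edges of $B$ by fresh ones. The kept subgraph is not Erd\H os--R\'enyi, so the known impossibility theorems do not apply. We also do not try to bound the second moment of the resulting likelihood ratio by a constant. By a transportation inequality, a bound of $\exp(o(1/q))$ already lets us reach the null law with $o(n)$ further edits. At that precision, the contribution of single edges cancels against the centering, and larger components can be bounded crudely. No enumeration of orbits is needed.

\subsection{Connection to the literature}

\paragraph{Detection and recovery.}
The detection thresholds without corruption are due to \cite{WXY,DDa,MWXY,Feng}. The maximum likelihood estimator is analyzed in \cite{WXY22}, which locates its partial recovery threshold for sparse graphs up to a constant factor. The sharp partial recovery threshold \cite{DDb} and the optimal recoverable fraction \cite{Du} were obtained with other estimators. The use of subgraph density comes from \cite{DDa}, and that of loads from \cite{Du}; see \cite{Vassaux} for inhomogeneous models. Our Lemma~\ref{lem:orbit} uses the edge orbits of \cite{WXY} and the grouping by cycle length of \cite{DDa,DDb}. Expanding a second moment over subgraphs of restricted density also appears in \cite{DDL}.

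\paragraph{Overlap of independent graphs.}
The null half of Theorem~\ref{thm:value} is essentially known \cite{DDG,DGH}, and we use the lower bound of \cite{DDG}. Independent graphs of constant degree are treated in \cite{Forests}, by cutting spanning forests into pieces and matching them by shape. A similar cutting appears in Section~\ref{sec:forest}. Our contribution to Theorem~\ref{thm:value} is the correlated half.

\paragraph{Robustness.}
Matching with corrupted vertices is studied in \cite{AH,Li}. That an adversary can move a sharp threshold was shown for community detection in \cite{MPW}, and Theorem~\ref{thm:robust}(d) is in the same spirit. We are not aware of an earlier determination of the number of edits that correlation detection tolerates in the sparse regime. Our transportation inequality is proved by Marton's argument \cite{Marton}.

\subsection{Notation and paper organization}\label{sec:notation}

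Graphs are identified with their edge sets, and $v(G)$ counts non-isolated vertices. We abbreviate ``with probability $1-o(1)$'' to w.h.p. For random quantities, $o(\cdot)$ refers to convergence in probability. We assume $nq=\Omega(1)$ throughout.

It suffices to prove each assertion along a further subsequence of any subsequence. So we may assume that $q=n^{-\beta+o(1)}$ with $\beta\in[0,1]$, and that $nr$ is bounded or diverges. If $\beta>1/2$, then $\phi(cn)=(c(2\beta-1)+o(1))n\log n$ for fixed $c>0$, so
\[
\theta\to\theta_0:=1/(2\beta-1).
\]
If $\beta\le1/2$, then for fixed $c$ either $\mu\ge cn$ or $\phi(cn)=o(n\log n)$, so $\theta\to\infty$. This leaves three regimes:
\begin{itemize}
\item \emph{dense}: $\kappa/n\to\infty$;
\item \emph{nearly linear}: $nr=O(1)$ and $\beta=1$, so that $\theta_0=1$;
\item \emph{polynomial}: $nr=O(1)$ and $1/2<\beta<1$, so that $\theta_0>1$.
\end{itemize}
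The last two are the \emph{sparse} regimes. There we generate $\cP$ as
\begin{equation}\label{eq:union}
A=C\cup W_1,\qquad B=\pi(C)\cup W_2,
\end{equation}
where $\pi$, $C\sim\cG(n,h)$ and $W_1,W_2\sim\cG(n,w)$ are independent, with
\[
h=\frac{r-q^2}{1-2q+r},\qquad w=\frac{q-r}{1-q}\le q .
\]
This is exact, since $(1-h)(1-w)=1-q$ and $(1-h)(1-w)^2=1-2q+r$. We have $C\subseteq H$ and $\E|H\setminus C|\le Nq^2=o(n)$.

We use three standard facts, which hold w.h.p. for $\cG(n,O(1/n))$.
\begin{itemize}
\item[(F1)] The maximum degree is at most $\log n$, and the squared degrees sum to $O(n)$. In particular, $O(n/D)$ edges touch a vertex of degree above $D$.
\item[(F2)] For fixed $L$, only $o(n)$ edges lie on cycles of length at most $L$.
\item[(F3)] For fixed $c>0$, every nonempty $U$ spanning at least $(1+c)|U|$ edges has size $\Omega(n)$.
\end{itemize}

Section~\ref{sec:density} studies $f_t$ and $g_t$. Section~\ref{sec:first} proves the positive part of Theorem~\ref{thm:robust}, and Sections~\ref{sec:couple} and~\ref{sec:second} construct the couplings. Section~\ref{sec:overlap} treats the maximum overlap.

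\section{Density and Edge Deletion in the Intersection Graph}\label{sec:density}

Let $\ell$ be the loads of a graph $G$. For every vertex set $U$,
\begin{equation}\label{eq:mass}
\sum_{u\in U}\ell(u)=e_G(U)+(\text{mass that $U$ receives from edges leaving $U$}).
\end{equation}
By minimality, no edge gives mass to an endpoint whose load is strictly larger than that of its other endpoint. The last term therefore vanishes for $U=\{\ell>t\}$, and
\begin{equation}\label{eq:loads}
f_t(G)=\sum_v(\ell(v)-t)_+ .
\end{equation}
In particular, all loads of a $t$-sparse graph are at most $t$.

Both $f_t$ and $g_t$ are nondecreasing in $G$ and change by at most one when an edge is added. By the Efron--Stein inequality, $f_\theta(H)$ and $g_\theta(H)$ have variance at most $Nr=o(\kappa^2)$. Also $\kappa\ge n^{3/4}\mu^{1/4}$, so $\sqrt{Nq}=o(\kappa)$. Hence
\begin{equation}\label{eq:conc}
f_\theta(H)=\Delta+o(\kappa),\qquad g_\theta(H)=\Gamma+o(\kappa),\qquad |A|,|B|=Nq+o(\kappa).
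\end{equation}
Taking $U=[n]$ or $U=\emptyset$ gives $\Delta\ge(Nr-n\theta)_+$. Thus $\kappa\le2(n\theta+\Delta)$.

\begin{lemma}\label{lem:round}
For $t>0$ we have $f_t\le g_t$. If $bt$ is an integer for some integer $b\ge1$, then $g_t\le bf_t$. In particular $g_t=f_t$ for integer $t$.
\end{lemma}

\begin{proof}
A graph is $t$-sparse exactly when $f_t=0$, and one deletion lowers $f_t$ by at most one. This gives $f_t\le g_t$.

Suppose $f_t(G)>0$. The function $U\mapsto e_G(U)-t|U|$ is supermodular, so its maximizers are closed under intersection. The smallest maximizer has positive value, so it spans an edge. Deleting this edge lowers the value of every maximizer by one. All other sets already have value at most $f_t(G)-1/b$. Hence $f_t$ drops by at least $1/b$, and we iterate.
\end{proof}

While $f_t$ is $n$-Lipschitz in $t$, the continuity of $g_t$ needs an argument.

\begin{lemma}\label{lem:stable}
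\begin{enumerate}
\item[(a)] In the dense regime, $\Delta$, $\Gamma$ and $g_{\lceil\theta\rceil}(H)$ all equal $(Nr-n\theta)_++o(\kappa)$.
\item[(b)] In the sparse regimes, for each $\delta>0$ there is $\epsilon>0$ such that w.h.p.
\[
|g_t(H)-\Gamma|\le\delta n\quad\text{for all $t\ge1$ with }|t-\theta_0|\le\epsilon .
\]
If $\theta_0$ is an integer, then $\Gamma=\Delta+o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Bernstein's inequality and a union bound, w.h.p. every $U$ satisfies
\[
e_H(U)\le\frac{|U|}nNr+2\sqrt{nNr}+2n .
\]
Since $n=o(\kappa)$, this gives $f_\theta(H)\le(Nr-n\theta)_++o(\kappa)$, and the claim for $\Delta$ follows from \eqref{eq:conc}. For the other two, Lemma~\ref{lem:round} gives
$f_\theta-n\le g_{\lceil\theta\rceil}\le g_\theta\le g_{\lfloor\theta\rfloor}\le f_\theta+n$.

(b) The function $t\mapsto g_t(H)$ is nonincreasing, and $g_\theta(H)=\Gamma+o(n)$. So it is enough to show that its oscillation on the stated interval is at most $\delta n$, for arbitrary $\delta\in(0,1)$. The last assertion then follows from $g_{\theta_0}=f_{\theta_0}=f_\theta+o(n)$. If $\theta_0=1$, we use $g_{1+\epsilon}\ge f_1-\epsilon n=g_1-\epsilon n$.

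Let $\theta_0>1$. By (F1), choose $D\ge2$ such that w.h.p. at most $\delta n/4$ edges of $H$ touch a vertex of degree above $D$. Put $\eta=\delta/(4D)$ and choose $L$ with $(1-\eta)^L\le\delta/4$. Set
\[
\gamma=\min\Big\{1,\frac{\theta_0-1}{D+1}\Big\},\qquad 2\epsilon=\gamma D^{-L-1},\qquad t=\theta_0+\epsilon .
\]
Take a largest $t$-sparse subgraph of $H$. By (F2), deleting $\delta n/4+o(n)$ of its edges leaves a graph $S$ with maximum degree at most $D$ and girth above $L$. We show that $\delta n/2$ more deletions make it $(t-2\epsilon)$-sparse.

Let $\ell\le t$ be the loads of $S$, and call $u$ \emph{light} if $\ell(u)\le t-\gamma$. Any other vertex has load above $1+D\gamma$, so at least two edges give it mass $\gamma$ or more. From each vertex $v$ we run a walk, which stops at a light vertex or after $L$ steps. Each step follows an edge that gives the current vertex mass at least $\gamma$ and is not the edge just used. By the girth condition, the edges of a walk are distinct.

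Delete each edge of $S$ independently with probability $\eta$. Then delete one edge from each walk of length $L$ that was missed. The expected number of deletions is at most $\eta Dn+(1-\eta)^Ln\le\delta n/2$. Fix an outcome $S'$ with at most that many. By \eqref{eq:mass}, for every $U$,
\begin{align*}
t|U|-e_{S'}(U)={}&\sum_{u\in U}(t-\ell(u))+(\text{mass that $U$ receives from edges of $S$ leaving $U$})\\
&+\#\{\text{deleted edges inside }U\}.
\end{align*}
The right side is a sum of nonnegative terms indexed by vertices and edges. The walk from any $v\in U$ leaves $U$, or ends at a light vertex of $U$, or uses a deleted edge inside $U$. In each case it meets a term of size at least $\gamma$. At most $D^{L+1}$ walks visit a given vertex, so the sum is at least $\gamma D^{-L-1}|U|=2\epsilon|U|$. Hence $g_{\theta_0-\epsilon}(H)\le g_{\theta_0+\epsilon}(H)+\delta n$ w.h.p.
\end{proof}

\begin{lemma}\label{lem:super}
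Fix $\epsilon>0$. We have $\Gamma\ge\Delta=\Omega(\kappa)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $p=n^{-o(1)}$ is bounded away from one, and $\phi(Nr)\ge(1+\epsilon)n\log n$;
\item[(ii)] $p=n^{-\alpha+o(1)}$ with $\alpha\in(0,1]$, and $nr\ge\lambda_*+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\phi(Nr)$ is the left side of \eqref{eq:wxy}. Consider first case (i), or case (ii) with $nr\to\infty$. In both, $n=o(Nr)$ and $\phi(Nr)\ge(1+\epsilon)\phi(x_*)$. Since $\phi'\le\log(1/p)$ on $[\mu,Nr]$,
\[
Nr-x_*\ge\frac{\epsilon}{1+\epsilon}\cdot\frac{\phi(Nr)}{\log(1/p)}=\Omega(Nr).
\]
So $\Delta\ge Nr-n\theta=\Omega(Nr)=\Omega(\kappa)$.

In case (ii) with $nr=O(1)$, we have $q^2=pr=n^{-1-\alpha+o(1)}$, so $\theta\to1/\alpha$. W.h.p. $H$ has a subgraph with edge-to-vertex ratio at least $\varrho(\lambda_*+\epsilon)-o(1)$, and $\varrho(\lambda_*+\epsilon)>1/\alpha\ge1$. By (F3) this subgraph has $\Omega(n)$ vertices. Thus $f_\theta(H)=\Omega(n)$ w.h.p.
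\end{proof}

\section{First Moment Method for Robust Detection}\label{sec:first}

\begin{lemma}\label{lem:null}
Under $\cQ$, $\max_\sigma f_\theta(A\wedge B^\sigma)=o(n\theta)$. In particular $T\le(1+o(1))n\theta$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$, a set $U$ of size $un$, and an injection $\sigma:U\to[n]$. The number $X$ of common edges inside $U$ is binomial with mean at most $u\mu$. Put $z=\log(n\theta/\mu)>0$, so that $zn\theta\ge\phi(n\theta)\ge n\log n$. Chernoff's bound gives
\[
\cQ\big(X\ge(u+\epsilon)n\theta\big)\le\exp\big(u\mu(\ee^z-1)-z(u+\epsilon)n\theta\big)
=\exp\big(-u\phi(n\theta)-\epsilon zn\theta\big)\le n^{-|U|-\epsilon n}.
\]
The sum over $U$ and $\sigma$ is at most $2^nn^{-\epsilon n}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(a)]
In the dense regime take $t=\lceil\theta\rceil$. In the sparse regimes take a fixed rational $t>\theta_0$ close enough to $\theta_0$. By Lemma~\ref{lem:stable}, $g_t(H)\ge\Gamma-\epsilon\kappa/4$ w.h.p. So under $\cP$, the statistic \eqref{eq:R} satisfies $R_t\ge-2Nq+2\Gamma-\epsilon\kappa$ w.h.p.

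The denominator of $t$ is bounded, and $t\ge\theta$ for large $n$. Lemmas~\ref{lem:round} and~\ref{lem:null} therefore give $R_t=-2Nq+o(\kappa)$ under $\cQ$.

Adding an edge to $A$ or $B$ raises $\max_\sigma g_t(A\wedge B^\sigma)$ by zero or one, so it changes $R_t$ by exactly one. Hence the test $\mathbf 1\{R_t\ge-2Nq+\Gamma-\epsilon\kappa/2\}$ has vanishing $k$-robust risk for $k\le\Gamma-\epsilon\kappa$.
\end{proof}

\section{Couplings: Dense and Nearly Linear Regimes}\label{sec:couple}

If two pairs are within distance $2k$, some third pair is within distance $k$ of both. Any test errs at that pair under one of the two hypotheses. So for Theorem~\ref{thm:robust}(b) we only need to construct the coupling. We do this in stages, which are joined by the gluing lemma.

\subsection{Dense regime}

For $r'\in[q^2,q]$, let $\cP_{r'}$ be the planted law with the same $q$ and with $r$ replaced by $r'$. Then $\cP_{q^2}=\cQ$. We use the following part of \cite[Theorem 2]{WXY}: if $p=n^{-o(1)}$ is bounded away from one and the left side of \eqref{eq:wxy} is at most $(1-\Omega(1))n\log n$, then $\TV(\cP,\cQ)\to0$.

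\begin{lemma}\label{lem:quiet}
Suppose $\theta\to\infty$ and fix $\delta\in(0,1/2)$. There is $r_0\in[q^2,q]$ with $Nr_0\ge(1-2\delta)n\theta$ and $\TV(\cP_{r_0},\cQ)\to0$.
\end{lemma}

\begin{proof}
If $\mu\ge(1-2\delta)n\theta$, take $r_0=q^2$. Otherwise let $Nr_0=(1-\delta)n\theta$, $p_0=q^2/r_0$ and $s_0=r_0/q$. Then $p_0\le(1-2\delta)/(1-\delta)$. From $\phi(n\theta)=n\log n$ we get $\log(n\theta/\mu)\le1+(\log n)/\theta$, so $p_0=n^{-o(1)}$. Since $\phi(x)/x$ is increasing for $x\ge\mu$,
\[
Np_0s_0^2\Big(\log\frac1{p_0}-1+p_0\Big)=\phi(Nr_0)\le(1-\delta)n\log n .
\]
This also forces $s_0=o(1)$. So $(p_0,s_0)$ are valid parameters, and the quoted theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(b): dense regime]
If $\theta\to\infty$, take $r_0$ from Lemma~\ref{lem:quiet}. If $\theta$ is bounded, then $n\theta=o(\kappa)$, and we take $r_0=q^2$. In both cases $Nr_0\ge n\theta-2\delta\kappa$ for large $n$.

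Let $r_1=\min\{r,r_0\}$. Resampling each entry of $B$ with a suitable probability maps $\cP_{r_0}$ to $\cP_{r_1}$ and fixes $\cQ$. Hence $\TV(\cP_{r_1},\cQ)\to0$.

To pass from $\cP$ to $\cP_{r_1}$, modify the pairs $(A_e,B_{\pi(e)})$ independently. Turn $(1,1)$ into $(1,0)$ with probability $(r-r_1)/r$, and turn $(0,0)$ into $(0,1)$ with probability $(r-r_1)/(1-2q+r)$. The number of edits is binomial with mean
\[
2N(r-r_1)\le2(Nr-n\theta)_++4\delta\kappa\le2\Gamma+4\delta\kappa ,
\]
and its fluctuations are $o(\kappa)$. Since $\delta$ is arbitrary, the claim follows.
\end{proof}

\subsection{A transportation inequality}

\begin{lemma}\label{lem:transport}
Let $\cP'$ be a law on pairs of graphs and let $K=\KL(\cP'\|\cQ)$. There is a coupling of $\cP'$ and $\cQ$ with expected distance at most $2n\sqrt{qK}+K$. In particular, the distance is $o(n)$ if $K=o(1/q)$.
\end{lemma}

\begin{proof}
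Order the $2N$ entries. Let $x_i$ be the conditional probability under $\cP'$ that entry $i$ equals one, given the earlier entries. Generate entry $i$ of both samples from one fresh uniform variable. The expected distance is then $\sum_i\E|x_i-q|$.

Let $K_i$ be the divergence of $\mathrm{Bern}(x_i)$ from $\mathrm{Bern}(q)$, so that $\sum_i\E K_i=K$. Comparison with the Hellinger distance gives $K_i\ge(\sqrt{x_i}-\sqrt q)^2$. Hence $|x_i-q|\le2\sqrt{qK_i}+K_i$. Now sum over $i$ and apply Cauchy--Schwarz, using $2N\le n^2$. The last claim holds because $1/q=O(n)$.
\end{proof}

\subsection{Nearly linear regime}\label{sec:forest}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(b) in the nearly linear regime, and of Theorem~\ref{thm:robust}(d)]
We use \eqref{eq:union}. Fix any rule that selects a subgraph $S(C)\subseteq C$, and let $Y$ be the isomorphism class of $S(C)$. Let $C'$ be a conditionally independent copy of $C$ given $Y$. Choose a permutation $\tau$, depending only on $(C,C')$, with $\tau(S(C'))=S(C)$. Put
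\[
B'=\pi\tau(C')\cup W_2 .
\]
The permutation $\pi\tau$ is uniform and independent of $(C,C',W_1,W_2)$. So $A$ and $B'$ both have law $\cG(n,q)$, and they are conditionally independent given $Y$. The divergence of their joint law from $\cQ$ is the mutual information $I(A;B')$, which is at most the entropy of $Y$. Moreover, $B$ and $B'$ differ in at most $|C\setminus S(C)|+|C'\setminus S(C')|$ edges, and these two terms have the same law.

For part (b), let $S(C)$ be a largest subgraph whose components have at most $L$ vertices, where $L$ is a large constant. The class $Y$ is determined by boundedly many component counts. Its entropy is therefore $O(\log n)=o(1/q)$, and Lemma~\ref{lem:transport} applies.

It remains to show that, given $\delta>0$, some $L$ gives $|C\setminus S(C)|\le\Gamma+\delta n$ w.h.p. First delete $g_1(C)\le g_1(H)=\Gamma+o(n)$ edges, so that each component has at most one cycle. By (F2) there are then $o(n)$ cycles, and we delete one edge from each. By (F1), $\delta n/3$ more deletions leave a forest with maximum degree at most a constant $D$.

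Let $j=\lceil3/\delta\rceil$ and $L=Dj$. While some tree has more than $L$ vertices, root it and take a lowest vertex whose subtree has at least $j$ vertices. That subtree has at most $L$ vertices, and we cut it off. This takes at most $n/j\le\delta n/3$ deletions in total.

For part (d), let $S(C)$ be the union of the tree components with at most $L=\lfloor0.1\log n\rfloor$ vertices. There are at most $4^L\le n^{0.14}$ such trees. So $Y$ has entropy at most $n^{0.15}$ for large $n$, and Lemma~\ref{lem:transport} costs at most $n^{0.6}$ edits in expectation. Since $nh\le1-\epsilon$, the size of the component of a vertex has an exponential tail, and the expected number of cycles is $O(1)$. Hence $\E|C\setminus S(C)|\le n^{1-c'}$ for some $c'=c'(\epsilon)>0$. Markov's inequality finishes the proof.
\end{proof}

\section{Conditional Second Moment Method: Polynomial Regime}\label{sec:second}

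We now prove Theorem~\ref{thm:robust}(b) when $1/2<\beta<1$ and $nr=O(1)$. The subgraph we keep may have a linear number of independent cycles, so the entropy bound of Section~\ref{sec:forest} is no longer small.

\subsection{The edited model}

Fix $\delta>0$. By Lemma~\ref{lem:stable}(b), choose $t\in(1,\theta_0)$ such that $g_t(C)\le g_t(H)\le\Gamma+\delta n$ w.h.p. Put
\[
b=1-\beta,\qquad \xi=\frac14\min\Big\{b,\frac1t-\frac1{\theta_0}\Big\},\qquad L=\lceil1/\xi\rceil,\qquad D=\log n,
\]
and $m=\max\{0,\lfloor Nh-\Gamma-2\delta n\rfloor\}$. Let $\cE$ be the set of graphs $C$ of maximum degree at most $D$ that have a $t$-sparse subgraph with exactly $m$ edges and girth above $L$. For $C\in\cE$, fix such a subgraph $S(C)$. By (F1), (F2) and $|C|=Nh+o(n)$, we have $\PP(\cE)\to1$.

Define $w'$ by $(1-m/N)(1-w')=1-q$. Then $w\le w'\le q$ and $N(w'-w)=Nh-m+o(n)$. Enlarge $W_2$ to $W'\sim\cG(n,w')$ by adding independent edges, and put
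\[
B'=\pi(S(C))\cup W' .
\]
W.h.p. $B$ and $B'$ differ in at most $2(Nh-m)+o(n)\le2\Gamma+4\delta n+o(n)$ edges. Let $\cP'$ be the law of $(A,B')$ given $C\in\cE$. By Jensen's inequality, $\KL(\cP'\|\cQ)\le\log\E_\cQ(\cP'/\cQ)^2$. In view of Lemma~\ref{lem:transport}, the next proposition completes the proof of Theorem~\ref{thm:robust}(b).

\begin{proposition}\label{prop:second}
$\log\E_\cQ(\cP'/\cQ)^2=o(1/q)$.
\end{proposition}

\subsection{Second moment calculation}

For a graph $X$ with $m$ edges, let $\Lambda_X$ be the density of the law of $X\cup W'$ with respect to $\cG(n,q)$. Before conditioning, $A$ has its null law. Therefore
\[
\frac{\cP'}{\cQ}(A,B)=\PP(\cE)^{-1}\,\E\big[\mathbf 1_\cE(C)\,\Lambda_{\pi(S(C))}(B)\,\big|\,A\big],
\]
where $B$ is held fixed in the expectation. Given $A$, the graph $C$ keeps each edge of $A$ independently with probability $h/q$. Squaring produces two conditionally independent copies $C_1,C_2$. Given $C_1$ alone, the edges of $C_2$ are independent, with
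\begin{equation}\label{eq:replica}
\PP(e\in C_2\mid C_1)=h/q\quad(e\in C_1),\qquad \PP(e\in C_2\mid C_1)=wh/q\le h\quad(e\notin C_1).
\end{equation}

Let $\eta=q-w'=(1-q)m/(N-m)$, which is $o(q)$, and let $\nu=m^2/(Nq)=O(1/q)$. If $X_1$ and $X_2$ share $j$ edges, multiplying over all entries gives
\[
\E_\cQ[\Lambda_{X_1}\Lambda_{X_2}]
=q^{-j}\Big(1-\frac\eta q\Big)^{2(m-j)}\Big(1+\frac{\eta^2}{q(1-q)}\Big)^{N-2m+j}
\le y^j\,\ee^{-(1+o(1))\nu},
\]
where $y=q^{-1}(1-\eta/q)^{-2}=(1+o(1))/q$. Write $S_i=S(C_i)$, and let $\sigma$ be an independent uniform permutation. It suffices to show that
\begin{equation}\label{eq:Z}
Z:=\E\big[\mathbf 1_\cE(C_1)\mathbf 1_\cE(C_2)\,y^{|\sigma(S_1)\cap S_2|}\big]\le\ee^{\nu+o(1/q)}.
\end{equation}

Let $\emb(J,G)$ count the injections from the non-isolated vertices of $J$ to $[n]$ that map edges of $J$ to edges of $G$. Let $(n)_v=n(n-1)\cdots(n-v+1)$. Since $y^j\le(1+y)^j$,
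\[
\E_\sigma\,y^{|\sigma(S_1)\cap S_2|}\le\sum_{J\subseteq S_1}y^{|J|}\,\frac{\emb(J,S_2)}{(n)_{v(J)}}.
\]
Split $J$ into $i$ single-edge components and a graph $J'$ whose components have at least two edges. There are at most $m^i/i!$ choices for the single edges, and $\emb(J,S_2)\le(2m)^i\,\emb(J',C_2)$. For $v\le n$,
\[
\log\frac{(n)_v}{n^v}\ge n\int_0^{v/n}\log(1-x)\,dx\ge-\frac{v^2}n .
\]
For $v=2i+v(J')\le n$ we have $v^2/n\le4i^2/n+2v(J')\le4i^2/n+4|J'|$. Hence $Z\le Z_1Z_2$, where
\[
Z_1=\sum_{i\le n/2}\frac{(2m^2y/n^2)^i}{i!}\,\ee^{4i^2/n},\qquad
Z_2=\E\Big[\mathbf 1_\cE(C_1)\sum_{J'\subseteq S_1}(\ee^4y)^{|J'|}\,\frac{\emb(J',C_2)}{n^{v(J')}}\Big].
\]

\subsection{Single edges}

Put $\nu'=2m^2y/n^2=(1+o(1))\nu$, and note that $\nu'=o(n)$. Fix $\gamma>0$. The terms of $Z_1$ with $i\le\gamma n$ sum to at most $\exp(\nu'\ee^{4\gamma})$. For large $n$, a term with $\gamma n<i\le n/2$ is at most $(\ee^3\nu'/i)^i\le2^{-i}$. Since $\gamma$ is arbitrary and $\nu=O(1/q)$,
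\[
\log Z_1\le\nu+o(1/q).
\]

\subsection{Larger components}

Fix $C_1\in\cE$ and $J\subseteq S_1$. Classify the injections of $J$ by the set $K\subseteq J$ of edges that they map into $C_1$. By \eqref{eq:replica},
\[
\E[\emb(J,C_2)\mid C_1]\le\sum_{K\subseteq J}\emb(K,C_1)\,n^{v(J)-v(K)}\,(h/q)^{|K|}\,h^{|J|-|K|}.
\]
A connected graph $K'$ has at most $nD^{|K'|}$ embeddings into $C_1$. So the conditional expectation of the term of $Z_2$ indexed by $J$ is at most
\[
\Psi(J)=\ee^{4|J|}\sum_{K\subseteq J}(yh)^{|J|-|K|}\prod_{K'}u(K'),\qquad
u(K')=\Big(\frac{yhD}q\Big)^{|K'|}n^{1-v(K')},
\]
where $K'$ runs over the components of $K$. The function $\Psi$ is multiplicative over the components of $J$. Consequently
\begin{equation}\label{eq:cluster}
\log Z_2\le\max_{C_1\in\cE}\ \sum_{J\subseteq S_1\text{ connected},\ |J|\ge2}\Psi(J).
\end{equation}

We have $yh\le n^{-b+o(1)}$ and $yhD/q\le n^{2\beta-1+o(1)}=n^{1/\theta_0+o(1)}$. There are two kinds of components $K'$.
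\begin{itemize}
\item If $K'$ is a tree, then $v(K')=|K'|+1$, so $u(K')\le n^{-(2b-o(1))|K'|}$.
\item Otherwise $|K'|>L$ by the girth condition, and $v(K')\ge|K'|/t$ by sparsity. So
\[
u(K')\le n^{(1/\theta_0-1/t+1/L+o(1))|K'|}\le n^{-(3\xi-o(1))|K'|}.
\]
\end{itemize}
The $o(1)$ terms are uniform. There are $2^{|J|}$ choices of $K$. It follows that $\Psi(J)\le n^{-(3\xi-o(1))|J|}$ for all $J$, and $\Psi(J)\le n^{-(b-o(1))|J|}$ if $J$ is a tree.

A connected graph with $j$ edges is traced by a walk of length $2j$, so $S_1$ has at most $nD^{2j}$ connected subgraphs with $j$ edges. Those with $j\le L$ are trees. The sum in \eqref{eq:cluster} is therefore at most
\[
\sum_{j=2}^Ln^{1-(b-o(1))j}+\sum_{j>L}n^{1-2\xi j}\le n^{1-2b+o(1)}+o(1).
\]
This is $o(1/q)$, because $1/q=n^{1-b+o(1)}$ and $b>0$. We have proved \eqref{eq:Z}, and with it Proposition~\ref{prop:second}.\qed

\section{The Maximum Overlap}\label{sec:overlap}

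\subsection{Proof of Theorem~\ref{thm:value}: null model}

The upper bound is Lemma~\ref{lem:null}. For the lower bound there are three cases.
\begin{itemize}
\item Suppose $\theta\to\infty$. Under the law $\cP_{r_0}$ of Lemma~\ref{lem:quiet}, we have $T\ge T_\pi\ge(1-3\delta)n\theta$ w.h.p. The same bound on $T$ then holds under $\cQ$.
\item Suppose $1/2<\beta<1$. By \cite{DDG}, for fixed $\beta'\in(1/2,1)$, two independent copies of $\cG(n,n^{-\beta'})$ have maximum overlap $(1+o(1))n/(2\beta'-1)$. Use monotonicity in $q$ and let $\beta'\downarrow\beta$.
\item Suppose $\beta=1$ and $nq\to\infty$. Then both graphs contain a path with $(1-o(1))n$ edges \cite{AKS}, and we align the two paths.\qed
\end{itemize}

\subsection{Edge orbits}

Let $F_\sigma$ be the set of vertices on which $\sigma$ agrees with $\pi$.

\begin{lemma}\label{lem:orbit}
In the sparse regimes, under $\cP$, uniformly over all $\sigma$,
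\[
T_\sigma\le e_H(F_\sigma)+\theta(n-|F_\sigma|)+o(n).
\]
\end{lemma}

\begin{proof}
We may take $\pi$ to be the identity. Fix $a\in(0,1/\theta_0)$ and an integer $L\ge2$ with $1-1/L\ge a$. The \emph{level} of a vertex is the length of its cycle in $\sigma$, capped at $L$. The level of a pair is the larger level of its endpoints. Let $v_j$ count the vertices of level $j$, and let $x_j$ count the edges of $A\wedge B^\sigma$ of level $j$. Thus $v_1=|F_\sigma|$ and $x_1=e_H(F_\sigma)$. For $2\le j\le L$ put
\[
a_j=\min\{1-1/j,\,a\},\qquad b_j=1-1/j\ \ (j<L),\qquad b_L=1 .
\]
We claim that, uniformly over $\sigma$ and $2\le i\le L$,
\begin{equation}\label{eq:levels}
\sum_{j=2}^ia_jx_j\le\sum_{j=2}^ib_jv_j+o(n).
\end{equation}

The left side depends only on the restriction of $\sigma$ to the vertices of level at most $i$. A set of size $v$ has at most $n^{v(1-1/j)}$ permutations whose cycles all have length $j$: repeatedly take the least unused element and choose its $j-1$ successors. So for given $v_2,\dots,v_i$ there are at most $(L+1)^nn^{\sum_{j=2}^ib_jv_j}$ restrictions. By Markov's inequality and a union bound, \eqref{eq:levels} follows once we show that for every fixed $\sigma$,
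\begin{equation}\label{eq:mgf}
\E\,n^{\sum_{j=2}^ia_jx_j}\le\ee^{O(n)} .
\end{equation}

This expectation factors over the orbits of $\sigma$ on pairs. Consider an orbit $O$ of level $j$ and put $z=n^{a_j}$, so that $zr=o(1)$. Its factor is at most
\[
\E\prod_{e\in O}(1+zA_eB_{\sigma(e)})=\sum_{X\subseteq O}z^{|X|}\,\PP(X\subseteq A\wedge B^\sigma).
\]
The probability is $r^{|O|}$ for $X=O$. A proper subset splits into maximal runs of consecutive pairs. A run of length $d$ has probability $q^2r^{d-1}$, and different runs involve disjoint sets of variables $(A_e,B_e)$. The factor is therefore at most
\[
\Big(1+\sum_{d\ge1}z^dq^2r^{d-1}\Big)^{|O|}+(zr)^{|O|}\le\exp\big(2|O|zq^2+(zr)^{|O|}\big).
\]
The first terms in these exponents add up to at most $n^{2+a}q^2=o(n)$. An orbit of level $j$ has length at least $j$, unless it consists of the antipodal pairs of one even cycle. There are at most $n$ such exceptions, and each has $(zr)^{|O|}\le1$. Each of the at most $N$ other orbits has $(zr)^{|O|}\le(n^{1-1/j}r)^j=O(1/n)$. This proves \eqref{eq:mgf}.

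The weights $1/a_j$ are positive and nonincreasing, and $b_j/a_j\le1/a$. Summation by parts in \eqref{eq:levels} gives
\[
\sum_{j=2}^Lx_j\le\sum_{j=2}^L\frac{b_j}{a_j}v_j+o(n)\le\frac{n-|F_\sigma|}a+o(n).
\]
Now let $a\uparrow1/\theta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}: planted model}

Since $\kappa\le2(n\theta+\Delta)$, it is enough to show $T=n\theta+\Delta+o(\kappa)$.

\paragraph{Dense regime.}
One edit changes $\ED$ by at most one. By Theorem~\ref{thm:robust}(b), \eqref{eq:conc} and the null result, $|T-n\theta|\le\Gamma+o(\kappa)$ under $\cP$. Also $T\ge|H|=Nr+o(\kappa)$. Together with Lemma~\ref{lem:stable}(a), these give $T=\max\{Nr,n\theta\}+o(\kappa)=n\theta+\Delta+o(\kappa)$.

\paragraph{Sparse regimes.}
Lemma~\ref{lem:orbit} gives $T\le n\theta+f_\theta(H)+o(n)$. For the lower bound, use \eqref{eq:union} with $\pi$ the identity. Condition on $C$, let $F$ attain $f_\theta(C)$, and put $U=[n]\setminus F$. The graphs induced by $W_1$ and $W_2$ on $U$ are independent copies of $\cG(|U|,w)$. Since $nq\to\infty$ and $nr=O(1)$, we have $w=(1-o(1))q$.

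Fix $\delta>0$. If $|U|\ge\delta n$, the null result provides a permutation of $U$ that aligns at least $\theta|U|-o(n)$ edges of these two graphs. Otherwise $\theta|U|\le\theta\delta n$, and we take any permutation of $U$. Extend it by the identity on $F$. As $\delta$ is arbitrary,
\[
T\ge e_C(F)+\theta(n-|F|)-o(n)=n\theta+f_\theta(C)-o(n)=n\theta+f_\theta(H)-o(n).
\]
We conclude by \eqref{eq:conc}.\qed

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:qap}]
In both parts $(nq)^2=np\cdot nr\to\infty$, so Theorem~\ref{thm:value} applies. Part (a) follows from it and Lemma~\ref{lem:super}(ii).

In part (b), $\theta\to1/\alpha$. Theorem~\ref{thm:value}, \eqref{eq:conc} and \eqref{eq:loads} give $T=\sum_v\max\{\ell(v),\theta\}+o(n)$. Loads are bounded by degrees, so (F1) provides the uniform integrability needed to pass to $\cL_\lambda$.

If $\sigma$ is a maximizer, Lemma~\ref{lem:orbit} yields $e_H(F_\sigma)-\theta|F_\sigma|\ge f_\theta(H)-o(n)$. By \eqref{eq:mass} and \eqref{eq:loads}, this implies
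\[
\sum_{v\notin F_\sigma}(\ell(v)-\theta)_++\sum_{v\in F_\sigma}(\theta-\ell(v))_+=o(n),
\]
which proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(c)]
The identity $\Gamma=\Delta+o(\kappa)$ is part of Lemma~\ref{lem:stable}. If $nq\to\infty$, Theorem~\ref{thm:value} and \eqref{eq:conc} give $\ED=2Nq-2n\theta+o(\kappa)$ under $\cQ$, and $\ED=2Nq-2n\theta-2\Delta+o(\kappa)$ under $\cP$. So the test $\mathbf 1\{\ED\le2Nq-2n\theta-\Delta\}$ has vanishing $k$-robust risk for $k\le\Gamma-\epsilon\kappa$.
\end{proof}

\section{Conclusion and Open Questions}

In the sparse regimes with diverging degree, the maximum overlap measures how far the intersection graph is from being $\theta$-sparse. At all degrees bounded away from zero, a closely related measure gives the number of edits needed to hide the correlation. We leave three questions open.
\begin{enumerate}
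\item When $\theta$ tends to a non-integer and $nps^2\to\lambda<\infty$, we characterize $\Gamma$ only through its definition. We have not shown that $\Gamma/n$ converges, nor determined when $\Gamma=\Delta+o(n)$. The latter would make the edit distance an optimal robust statistic there too.
\item For bounded degrees, Lemma~\ref{lem:orbit} still holds but our lower bound on $T$ does not. What is the limit of $T/n$ for correlated graphs, and what is the best exponent in Theorem~\ref{thm:robust}(d)?
\item Our tests optimize over all permutations, and our couplings are not claimed to be efficient. Can the correlation be hidden with $(2+o(1))\Gamma$ edits by a polynomial-time algorithm that is given $\pi$?
\end{enumerate}

\appendix
\section{Failure of the Overlap Test at Bounded Degree}\label{app}

\begin{proposition}
Let $p=c/n$, where $c>0$ and $s\in(0,1]$ are constants with $cs^2\le0.05$. Then no test of the form $\mathbf 1\{T\ge t_n\}$ achieves strong detection.
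\end{proposition}

Strong detection is nevertheless possible if, for example, $c=0.05$ and $s=0.9$ \cite{MWXY}.

\begin{proof}
Let $C'$ be an independent copy of $C$ in \eqref{eq:union}. For a tree $J$ on $j\le\log^2n$ vertices, let $X_J$ and $X_J'$ count the components of $C$ and $C'$ isomorphic to $J$. We have $\E X_J(X_J-1)\le(1-h)^{-j^2}(\E X_J)^2$ and $\E X_J\le n$, so $\mathrm{Var}\,X_J=O(j^2)\,\E X_J$. There are at most $4^j$ trees on $j$ vertices, and their means sum to at most $\binom njj^{j-2}h^{j-1}\le(\ee nh)^j/h$. Since $4\ee nh<0.55$ and $h=\Theta(1/n)$, Cauchy--Schwarz gives
\[
\E\sum_J|J|\,|X_J-X_J'|\le\sum_jO(j^2)\sqrt{(4\ee nh)^j/h}=O(\sqrt n).
\]
W.h.p. all other components have $o(\sqrt n)$ edges in total. So there is a permutation $\tau$, depending only on $(C,C')$, such that $|C\triangle\tau(C')|/\sqrt n$ is bounded in probability. The pair $(A,\pi\tau(C')\cup W_2)$ has law $\cQ$, and it is within distance $|C\triangle\tau(C')|$ of $(A,B)$.

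Suppose $\cP(T\ge t_n)\to1$. Then $\cQ(T\ge t_n-K\sqrt n)\ge1/2$ for some constant $K$ and all large $n$. Add an independent $\cG(n,K'n^{-3/2})$ to each graph of a null pair, and call the new law $\cQ'$. Each graph had $\Omega(n)$ isolated vertices. For a large constant $K'$, w.h.p. each gains at least $K\sqrt n$ disjoint edges among them. These can be aligned without disturbing an existing common subgraph, so $\cQ'(T\ge t_n)\ge1/2-o(1)$. Finally,
\[
\E_\cQ(\cQ'/\cQ)^2=(1+O(n^{-2}))^{2N}=O(1).
\]
By Cauchy--Schwarz, $\cQ(T\ge t_n)=\Omega(1)$.
\end{proof}

\end{document}
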